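# Multi-Sigmoidal Units Are Hard to Minimize Even Approximately, Assuming ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drakopoulos showed that one multi-sigmoidal unit represents any binary function of $n$ inputs from a finite alphabet, and asked for weights that minimize the number of its sigmoidal components. We give lower bounds for this problem when the alphabet is fixed and the complete table of the function, of length $N$, is supplied. Under the Exponential Time Hypothesis (ETH), no deterministic polynomial-time algorithm approximates the minimum within a factor $N^{o(1)}$. More precisely, a factor $C$ between 2 and a small fixed power of $N$ requires time $N^{\Omega(\log N/\log C)}$. For constant $C$, exhaustive search matches this bound up to the constant in the exponent. The proof places the number of components between the chromatic number of a graph and the number of colours needed when the colouring must be a linear function.

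## 1. Introduction

A unit with a non-monotonic activation function can do the work of a hidden layer. Drakopoulos [5] proved that, for finite $X\subset\mathbb R$, every $f:X^n\to\{0,1\}$ is represented by a single unit whose activation function is pieced together from sigmoids. His weights do not depend on $f$, and they can be very wasteful: parity needs exponentially many components with those weights, but only $n$ with equal weights. He posed the choice of the best weights as an open problem.

This paper shows that, under standard complexity assumptions, no efficient method comes close to the best choice. Let $X$ be fixed, let $N=|X|^n$, and let $\kappa(f)$ be the least number of components. Suppose that a deterministic algorithm receives all $N$ values of $f$ and runs in time $O(N^b)$. Under ETH, it misjudges $\kappa(f)$ by a factor $N^{\Omega(1/b)}$ on infinitely many functions. Under the same hypothesis, every constant factor needs time $N^{\Omega(\log N)}$, whereas time $N^{O(\log N)}$ suffices for the exact minimum. A qualitative form of the first statement needs only $\mathrm{FPT}\ne\mathrm{W}[1]$.

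The number $\kappa(f)$ is also the least number of thresholds in a multi-threshold element for $f$ [8]. The capacity [16], computational power [2] and synthesis [15] of these elements have been studied, but we know of no earlier inapproximability result for $\kappa$. Classical hardness results for training, such as [1], concern a sample and leave the other values of the function free. Here every value is prescribed, and time $2^{O(n)}$ counts as efficient. Minimization from truth tables is known to be hard under ETH for other models, including formulas [9] and, for partial functions, branching programs [7]. The VC dimension is another quantity in learning theory that is computable in quasi-polynomial time and conditionally hard to approximate [14].

Our main step is a reduction from graph colouring to the minimization of a unit. The graphs to which we apply it come from the inapproximability of parameterized clique, due to Lin [13] and to Karthik and Khot [11]. They are an integer, two-copy variant of the Sidon-set construction of Chen, Feng, Laekhanukit and Liu [3]. We also use superimposed codes [12] and dependent random choice [6]. All the required constructions are proved below, and the PCP theorem is not used.

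Section 2 contains the definitions, the reductions and the lower bounds. Section 3 gives examples and compares the bounds with exhaustive search.

## 2. Multi-Sigmoidal Units and Graph Colourings

Throughout, $X$ is a fixed finite set of at least two rational numbers. An affine change of the inputs lets us assume that its two smallest elements are 0 and 1. Implied constants may depend on $X$, logarithms are to base 2, and algorithms are deterministic. Fix a continuous non-decreasing function $S$ with limits 0 at $-\infty$ and 1 at $+\infty$, and a tolerance $0<\epsilon<1/2$. The units are those of [5].

**Definition 1.** *A function $g$ is multi-sigmoidal with $j$ components if*
$$g(x)=S(a_ix-c_i)\qquad(b_{i-1}<x\le b_i,\quad i=1,\dots,j),$$
*where $-\infty=b_0<\dots<b_j=+\infty$ and, for $1\le i<j$,*
$$a_ia_{i+1}<0,\qquad b_i=\frac{c_{i+1}-c_i}{a_{i+1}-a_i}.$$
*For non-constant $f:X^n\to\{0,1\}$, let $\kappa(f)$ be the least $j$ for which such a $g$ and some $W\in\mathbb R^n$ satisfy $|f(u)-g(W\cdot u)|\le\epsilon$ for all $u\in X^n$.*

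We call $W\cdot u$ the *net input* of $u$. A vector $W$ is *admissible* if points with the same net input have the same value of $f$. Listing these values in increasing order of net input gives a binary word. A *change* is a pair of unequal neighbouring letters in this word, and a *run* is a maximal block of ones. A sufficiently small generic perturbation makes an admissible $W$ injective on $X^n$ without altering either count. Let $\operatorname{run}(f)$ be the least number of runs over all admissible $W$.

**Lemma 1.** *The number $\kappa(f)$ is the least number of changes over all admissible $W$. In particular,*
$$2\operatorname{run}(f)-2\le\kappa(f)\le2\operatorname{run}(f).$$

**Proof.** Let $W$ and $g$ represent $f$ with $j$ components. Then $W$ is admissible. Since $g$ is continuous, it is monotone on the closure of each of its $j$ intervals. The indicator of $g>1/2$ therefore changes at most $j$ times.

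Conversely, suppose that $W$ has $j$ changes. Choose numbers $\zeta_1<\dots<\zeta_j$, one strictly between the two net inputs of each change. Put $a_i=A$ for a change from 0 to 1, put $a_i=-A$ otherwise, and let $c_i=a_i\zeta_i$. Then $b_i=(\zeta_i+\zeta_{i+1})/2$, and the unit represents $f$ when $A$ is large. Q.E.D.

We need a code in which no word is covered by two others, and whose words are exactly the binary solutions of one linear equation.

**Lemma 2.** *For $m\ge1$, one can compute in time $2^{O(m)}$ a map $p\mapsto\hat p$ from $\{0,1\}^m$ to $\{0,1\}^{18m}$, a linear function $\Lambda$ and an integer $\theta_0$ such that:*

1. *the first $m$ coordinates of $\hat p$ are $p$;*
2. *the image $D$ of the map is $\{y\in\{0,1\}^{18m}:\Lambda(y)=\theta_0\}$;*
3. *for distinct $p,p',p''$, some coordinate is 0 in $\hat p$ and $\hat p'$, and 1 in $\hat p''$.*

**Proof.** We choose integers $0\le\theta_0,\dots,\theta_m<2^{16m}$ and let $\hat p$ be $p$ followed by the $9m+8m=17m$ binary digits of
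$$\theta(p)=\theta_0+\sum_{i=1}^m\theta_ip_i<2^{17m}.$$
Let $\Lambda(y)$ be the linear function giving the number written in the last $17m$ coordinates of $y$, minus $\sum_{i=1}^m\theta_iy_i$. This gives properties 1 and 2.

For property 3, choose the digits of the $\theta_i$ one position at a time, starting from the least significant. If the new digits are $\xi_0,\dots,\xi_m$, the new digit of $\theta(p)$ is, modulo 2, the sum of $\xi_0+\sum_i\xi_ip_i$ and a carry that is already determined. Later choices do not affect it.

For distinct $p,p',p''$, the vectors $(1,p),(1,p'),(1,p'')$ are linearly independent modulo 2. A uniformly random $\xi$ thus gives them the digits $0,0,1$ with probability $1/8$. By trying every $\xi$, we find one that settles at least an eighth of the remaining ordered triples. There are fewer than $8^m$ triples and $(7/8)^{16}<1/8$, so none remains after $16m$ positions. Q.E.D.

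**Definition 2.** *Let $G$ be a graph with vertex set $\{0,1\}^m$. A linear colouring of $G$ is a real linear function that takes different values on adjacent vertices. Let $\chi_{\rm lin}(G)$ be the least number of values taken on $\{0,1\}^m$ by a linear colouring.*

The ordinary chromatic number $\chi(G)$ is at most $\chi_{\rm lin}(G)$. The next theorem puts the size of a unit between the two.

**Theorem 1.** *From any graph $G$ on $\{0,1\}^m$ one can compute, in time $2^{O(m)}$, the table of a non-constant function $f:X^{46m+1}\to\{0,1\}$ such that*
$$\chi(G)-1\le\frac{\kappa(f)}{2\cdot4^m}\le\chi_{\rm lin}(G)+2.$$

**Proof.** Put $R=4^m$. Orient the edges of $G$ arbitrarily and call the resulting set $E$, so that $|E|<R/2$. Divide the input into blocks
$$(d,y,y',r,z,z')$$
of lengths $2m+1,\ 18m,\ 18m,\ 2m,\ 3m,\ 3m$. The block $d$ is an address. Since $1+R+|E|\le2R$, we can choose distinct binary addresses $d_*$, $d_\rho$ for $\rho\in\{0,1\}^{2m}$, and $d_e$ for $e\in E$.

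Write $\mathbf 1$ for the vector of ones and $\vee$ for coordinatewise OR. Set $f=1$ in the following cases, and $f=0$ everywhere else:

- **(i)** $d=d_*$, $\ y\in D$, $\ y+y'=\mathbf 1$, $\ r\in\{0,1\}^{2m}$ and $z=z'$;
- **(ii)** $d=d_\rho$, $\ y\in D$, $\ y+y'=\mathbf 1$ and $r=\rho$;
- **(iii)** $d=d_e$ with $e=(p,p')$, $\ y=\hat p$, $\ y+y'=\hat p\vee\hat p'$ and $r=0$.

In (ii) and (iii), the blocks $z$ and $z'$ are arbitrary.

*Upper bound.* Let $\psi$ be an optimal linear colouring, applied to $y$ through its first $m$ coordinates. Define the *key* of an input to be
$$(d,\ r,\ y+y',\ \Lambda(y)).$$
The key depends linearly on the input. Choose a linear function $L$ that is injective on the finite set of keys, and a linear function $h$ that is injective on $X^{3m}$. For large $A$, the net input
$$A^2L(\text{key})+A\psi(y)+h(z)-h(z')$$
orders the inputs lexicographically by the triple
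$$\big(L(\text{key}),\ \psi(y),\ h(z)-h(z')\big).$$

If two elements of $X$ have sum 0 or 1, both belong to $\{0,1\}$. Thus, when $y+y'$ is a binary vector, $y\in D$ is equivalent to $\Lambda(y)=\theta_0$. The three cases can now be restated as follows.

- Case (i) holds exactly when the key is $(d_*,\rho,\mathbf 1,\theta_0)$ for a binary $\rho$, and $h(z)-h(z')=0$. This accounts for $R\chi_{\rm lin}(G)$ values of the triple.
- Case (ii) holds exactly when the key is one of the $R$ keys $(d_\rho,\rho,\mathbf 1,\theta_0)$.
- The key $(d_e,0,\hat p\vee\hat p',\theta_0)$ forces $y\in\{\hat p,\hat p'\}$, by property 3 of Lemma 2. Since $\psi(p)\ne\psi(p')$, case (iii) holds for $e$ exactly when the input has this key and $\psi(y)=\psi(p)$.

Inputs whose triples share a prescribed initial segment are consecutive in the order. Hence these weights are admissible, and
$$\operatorname{run}(f)\le R\chi_{\rm lin}(G)+R+|E|\le R\big(\chi_{\rm lin}(G)+2\big).$$

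*Lower bound.* Let $W$ be any injective weight vector, with blocks $W_d,W_y,W_{y'},W_r,W_z,W_{z'}$. We show that it has at least $R\chi(G)$ runs.

Let $\eta>0$ be the least distance between two of the numbers $W_z\cdot z$ with $z\in\{0,1\}^{3m}$. Choose binary $z_1,z_2$ with $W_z\cdot z_2=W_z\cdot z_1+\eta$. For $\rho\in\{0,1\}^{2m}$ and $p\in\{0,1\}^m$, put
$$P(\rho,p)=(d_*,\hat p,\mathbf 1-\hat p,\rho,z_1,z_1),\qquad
\phi(\rho,p)=W_r\cdot\rho+(W_y-W_{y'})\cdot\hat p.$$
The point $P(\rho,p)$ has $f=1$, and its net input is $\phi(\rho,p)$ plus a constant. Replacing its block $z$ by $z_2$ gives a point with $f=0$ whose net input is larger by $\eta$. Consequently, if distinct points $P(\rho,p)$ and $P(\rho',p')$ lie in one run, then
$$\Delta=\phi(\rho',p')-\phi(\rho,p)\quad\text{satisfies}\quad0<|\Delta|<\eta.\tag{1}$$

Suppose that this happens with $\rho\ne\rho'$. For every $z\in\{0,1\}^{3m}$, consider the pair of inputs
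$$(d_\rho,\hat p,\mathbf 1-\hat p,\rho,z,0),\qquad(d_\rho,\hat p',\mathbf 1-\hat p',\rho',z,0).$$
If instead it happens with $\rho=\rho'$ and $e=(p,p')\in E$, put $J=\hat p\vee\hat p'$ and consider the pairs
$$(d_e,\hat p,J-\hat p,0,z,0),\qquad(d_e,\hat p',J-\hat p',0,z,0).$$
In either case, the first member of each pair has $f=1$, the second has $f=0$, and the net input of the second minus that of the first is $\Delta$. The first members are at least $\eta$ apart. By (1), a second member lies between any two of them. There are therefore at least $2^{3m}=R\,2^m\ge R\chi(G)$ runs.

If neither event happens, then for each $\rho$ we obtain a proper colouring of $G$ by assigning to $p$ the run containing $P(\rho,p)$. Different values of $\rho$ use disjoint sets of runs. Again there are at least $R\chi(G)$ runs.

Lemma 1 now gives both inequalities. Q.E.D.

To use Theorem 1, we need graphs for which it is hard to tell whether there is a small linear colouring or no small colouring of any kind. Let $\Gamma$ be a graph whose $\nu$ vertices are partitioned into non-empty sets $V_1,\dots,V_k$, with $k\ge2$. A *transversal clique* is a clique with one vertex in each $V_i$.

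**Theorem 2.** *From such a graph $\Gamma$ and a power of two $q\ge2$, one can compute a positive integer $M$ and a graph $G$ on $\{0,1\}^m$, where $m=O(\log\nu+k\log q)$, in time $2^{O(m)}$, such that:*

1. *if $\Gamma$ has a transversal clique, then $\chi_{\rm lin}(G)\le4M^2$;*
2. *otherwise, $\chi(G)\ge M^2q^{1/4}/4$.*

**Proof.** First give each vertex $v$ of $\Gamma$ a positive integer $c(v)$, so that the following holds.

> $(*)$ If $\sum_v\tau_vc(v)=0$, where the $\tau_v$ are integers with $|\tau_v|\le q$ and at most four are non-zero, then all are zero.

Choose the numbers greedily. A new number $c$ must avoid the equations $\tau c=s_1+s_2+s_3$, where $1\le\tau\le q$ and each $s_i$ is zero or an earlier number times an integer of absolute value at most $q$. This excludes at most $q(3q\nu)^3$ values, so $c(v)\le27q^4\nu^3+1$ suffices. Note that $(*)$ makes $c$ injective.

Let $M$ be the least power of two with $M\ge kq\max_vc(v)$, and let $Q=\{0,\dots,q-1\}^k$. Consider pairs $(u,x)$ with $u\in Q$ and $x\in\{0,\dots,M-1\}$. For two pairs $(u,x)$ and $(\tilde u,\tilde x)$, put $I=\{i:u_i\ne\tilde u_i\}$. The pairs *agree* if $|I|\ge3$, or if
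$$x-\tilde x=\sum_{i\in I}(u_i-\tilde u_i)\,c(v_i)$$
for some pairwise adjacent vertices $v_i\in V_i$, $i\in I$. For $I=\emptyset$, this means $x=\tilde x$.

The vertices of $G$ are all quadruples $(u,x,u',x')$ made of two such pairs, written in binary. Thus $m=2k\log q+2\log M$. Distinct vertices $(u,x,u',x')$ and $(\tilde u,\tilde x,\tilde u',\tilde x')$ are **non-adjacent** exactly when all of the following hold:

- **(a)** $(u,x)$ agrees with $(\tilde u,\tilde x)$;
- **(b)** $(u',x')$ agrees with $(\tilde u',\tilde x')$;
- **(c)** if $u-\tilde u=u'-\tilde u'$, then $x-\tilde x=x'-\tilde x'$.

Testing agreement needs a search over at most $\nu^2$ choices, so the construction takes time $2^{O(m)}$.

*Part 1.* Let $v_1,\dots,v_k$ be a transversal clique, and put $\ell(u)=\sum_iu_ic(v_i)$. On $Q$ we have $0\le\ell<M$. The function
$$\big(x-\ell(u)\big)+2M\big(x'-\ell(u')\big)$$
is linear in the bits of the vertex. Both brackets are integers strictly between $-M$ and $M$, so the function determines both and has at most $4M^2$ values. Two vertices with the same value satisfy $x-\tilde x=\ell(u-\tilde u)$ and $x'-\tilde x'=\ell(u'-\tilde u')$. These equations imply (a), (b) and (c), so the function is a linear colouring.

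*Part 2.* Take an independent set of $G$. On this set, (a) and (b) make $x$ a function $x(u)$ of $u$, and $x'$ a function $x'(u')$ of $u'$. The set can therefore be identified with its projection $B\subseteq Q\times Q$. Let $U$ and $U'$ be the domains of the two functions, and put $\beta=|B|/q^{2k}$. We shall find a transversal clique whenever
$$\beta^4q>256.\tag{2}$$
This suffices. Without such a clique, every independent set then has at most $4q^{2k-1/4}$ elements, while $G$ has $M^2q^{2k}$ vertices.

Let $e_i$ be the $i$th unit vector. If $u$ and $u+\tau e_i$ both lie in $U$ and $\tau\ne0$, then (a) gives
$$x(u+\tau e_i)-x(u)=\tau c(v)$$
for a unique $v\in V_i$. Call $v$ the *$i$-label* of $u$. It does not depend on $\tau$. Indeed, if another step $\sigma\notin\{0,\tau\}$ gives the label $w$, then agreement at $u+\tau e_i$ and $u+\sigma e_i$ gives
$$\tau c(v)-\sigma c(w)=(\tau-\sigma)c(\bar v)$$
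for some $\bar v\in V_i$, and $(*)$ forces $v=w$. Labels on $U'$ are defined in the same way from $x'$. A point need not have a label in every direction.

Two labels of one point in different directions are adjacent in $\Gamma$. To see this, let $u$ have $i$-label $v$ and $j$-label $w$, obtained from steps $\tau$ and $\sigma$, where $i\ne j$. Agreement at $u+\tau e_i$ and $u+\sigma e_j$ gives
$$\tau c(v)-\sigma c(w)=\tau c(\bar v)-\sigma c(\bar w)$$
for adjacent $\bar v\in V_i$ and $\bar w\in V_j$. By $(*)$, we have $v=\bar v$ and $w=\bar w$.

Call $(u,u')\in B$ *$i$-good* if $(u+\tau e_i,u'+\tau e_i)\in B$ for some $\tau\ne0$, and *$i$-bad* otherwise. By (c), both members of an $i$-good pair have an $i$-label, and these labels are equal. The set $Q\times Q$ is partitioned into $(2q-1)q^{2k-2}$ lines of direction $(e_i,e_i)$, and each line contains at most one $i$-bad pair. Hence the $i$-bad pairs have density less than $2/q$. Here and below, densities are taken in the appropriate power of $Q$.

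We now use dependent random choice. A *common neighbour* of $u_1,u_2\in Q$ is a point $u'$ with $(u_1,u'),(u_2,u')\in B$. Call the ordered pair $(u_1,u_2)$ *poor* if its common neighbours have density less than $\beta^2/8$. Choose $u'\in Q$ uniformly, and let $U_0=\{u:(u,u')\in B\}$. Write $\mu$ for the density of $U_0$, and $\pi$ for the density of the poor pairs lying in $U_0\times U_0$. Then $\mathbb E\mu^2\ge\beta^2$ and $\mathbb E\pi\le\beta^2/8$. Fix a choice with $\mu^2-4\pi\ge\beta^2/2$. For this choice,
$$\mu^2\ge\beta^2/2,\qquad\pi\le\mu^2/4.$$

Fix $i$. If $u_1$ and $u_2$ do not share an $i$-label, then each of their common neighbours $u'$ makes $(u_1,u')$ or $(u_2,u')$ an $i$-bad pair. Triples $(u_1,u_2,u')$ of this kind have density at most $4/q$. By (2), the pairs that are not poor and do not share an $i$-label therefore have density at most
$$\frac{4/q}{\beta^2/8}=\frac{32}{q\beta^2}<\frac{\beta^2}{8}\le\frac{\mu^2}{4}.$$
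So more than half of the pairs in $U_0\times U_0$ share an $i$-label. If $\omega_v$ is the fraction of $U_0$ with $i$-label $v$, then $\max_v\omega_v\ge\sum_v\omega_v^2>1/2$. Thus some $v_i\in V_i$ is the $i$-label of more than half of $U_0$.

The set $U_0$ is the same for every $i$. For $i\ne j$, some point of $U_0$ therefore has both labels $v_i$ and $v_j$, and these two vertices are adjacent. Hence $v_1,\dots,v_k$ is a transversal clique. Q.E.D.

Together, the two theorems give a reduction with any prescribed gap.

**Theorem 3.** *There is an integer constant $\alpha\ge1$ with the following property. Given $\Gamma$ as above and integers $C\ge2$ and $n\ge\alpha(\log\nu+k\log C)$, one can compute in time $2^{O(n)}$ an integer $K$ and the table of a non-constant $f:X^n\to\{0,1\}$. If $\Gamma$ has a transversal clique, then $\kappa(f)\le K$. Otherwise, $\kappa(f)>CK$.*

**Proof.** Let $q$ be the least power of two with $q\ge(32C)^4$, and apply Theorems 2 and 1. If there is a transversal clique, then $\kappa(f)/(2\cdot4^m)$ is at most $4M^2+2\le6M^2$. If there is none, it is at least $8CM^2-1>6CM^2$. Take $K=12M^24^m$.

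The function has $46m+1=O(\log\nu+k\log C)$ inputs. Add irrelevant inputs to bring their number to $n$. They cannot increase $\kappa$, since they may be given weight zero, and they cannot decrease it, since they may be fixed at zero. Q.E.D.

An algorithm has *ratio* $C(n)$ if, from the table of any non-constant $f:X^n\to\{0,1\}$, it computes a number between $\kappa(f)$ and $C(n)\kappa(f)$. We use two standard facts.

- ETH states that, for some $\gamma_0>0$, 3-SAT on $v$ variables cannot be decided in time $O(2^{\gamma_0v})$. It implies that, for some $\gamma>0$, 3-SAT with $s$ clauses cannot be decided in time $O(2^{\gamma s})$ [10].
- Unless $\mathrm{FPT}=\mathrm W[1]$, the existence of a transversal clique cannot be decided in time $F(k)\nu^{O(1)}$ for any computable $F$ [4].

**Theorem 4.** *Let $N=|X|^n$.*

1. *Assume ETH. There is a rational $\delta>0$, depending only on $X$, with the following property. Let $t(n)$ be a non-decreasing function with positive integer values, computable in time polynomial in $n$, such that $t(n)\le\delta n$ for all large $n$. Then no algorithm with ratio $2^{t(n)}$ runs in time $O(N^{\delta n/t(n)})$.*
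2. *Assume $\mathrm{FPT}\ne\mathrm W[1]$. If $H$ is a computable, non-decreasing, unbounded function with positive integer values, then no algorithm with ratio $N^{1/H(N)}$ runs in time polynomial in $N$.*

**Proof.** For part 1, let $\delta\le1/(12\alpha)$ and suppose that such an algorithm exists. Put $T(n)=n^2/t(n)$. This function tends to infinity and satisfies $T(n)\le4T(n-1)$ for $n\ge2$. Given a 3-CNF formula with a large number $s$ of clauses, take the least $n$ with $T(n)\ge48\alpha^2s$. Then $T(n)<192\alpha^2s$. Write $t=t(n)$ and put
$$k=\Big\lfloor\frac{n}{6\alpha t}\Big\rfloor.$$
We have $k\ge2$ and $k\ge n/(12\alpha t)$.

Divide the clauses into $k$ groups of at most $\lceil s/k\rceil$ clauses. Let $V_i$ consist of the ways to select one literal from each clause of group $i$ without selecting contradictory literals. If some $V_i$ is empty, the formula is unsatisfiable. Otherwise, join two selections from different groups when they do not contradict each other. The resulting graph has a transversal clique exactly when the formula is satisfiable.

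Since $\nu\le k3^{\lceil s/k\rceil}$, we have $\log\nu\le2k+2s/k$. Therefore
$$\alpha(\log\nu+kt)\le3\alpha kt+\frac{2\alpha s}{k}\le\frac n2+\frac{24\alpha^2st}{n}\le n.$$
Apply Theorem 3 with $C=2^t$, and run the assumed algorithm. Its answer is at most $CK$ exactly when the formula is satisfiable. Because $n\le\delta T(n)$, the total time is
$$2^{O(n)}+O\big(|X|^{\delta T(n)}\big)=2^{O(\delta s)}.$$
The constant in the last exponent is independent of $\delta$ and $t$. For small $\delta$, this contradicts ETH.

For part 2, let $\Gamma$ satisfy $\nu\ge2^k$. Apply Theorem 3 with
$$C=\lfloor\nu^{1/k}\rfloor\ge\nu^{1/(2k)},\qquad n=\lceil2\alpha\log\nu\rceil.$$
Then $\nu\le N\le\nu^{\alpha'}$ for an integer constant $\alpha'$. If $H(\nu)\ge2\alpha'k$, the assumed ratio is at most $C$, so the existence of a transversal clique is decided in time $\nu^{O(1)}$. If $\nu<2^k$ or $H(\nu)<2\alpha'k$, then $\nu$ is bounded by a computable function of $k$, and we search exhaustively. This would give $\mathrm{FPT}=\mathrm W[1]$. Q.E.D.

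## 3. Examples and Discussion

If $G$ is complete, then $\chi(G)=\chi_{\rm lin}(G)=2^m$, and Theorem 1 determines $\kappa(f)$ asymptotically. If $G$ is the graph of the $m$-cube, parity is a proper colouring with two colours. A linear colouring must give every coordinate a non-zero weight, so it takes at least $m+1$ values, and equal weights attain this. Since the two chromatic numbers can differ, ordinary hardness results for graph colouring do not suffice here. Theorem 2 supplies a linear colouring in one case and excludes all small colourings in the other.

Now assume ETH, and consider an algorithm that computes an upper bound on $\kappa(f)$ in time $O(N^b)$, for an integer $b\ge1$. Apply Theorem 4 with $t(n)=\max(1,\lfloor\delta n/b\rfloor)$. The algorithm must exceed the minimum by more than the factor $2^{t(n)}=N^{\Omega(1/b)}$ for infinitely many $n$, since finitely many exceptions could be stored in a table. Other choices of $t$ give the following bounds.

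| Ratio | Time required under ETH |
|---|---|
| any constant | $N^{\Omega(\log N)}$ |
| any fixed power of $\log N$ | $N^{\Omega(\log N/\log\log N)}$ |
| $2^{\sqrt{\log N}}$ | $N^{\Omega(\sqrt{\log N})}$ |
| $N^{\sigma}$, for small fixed $\sigma>0$ | $N^{\Omega(1/\sigma)}$ |

These bounds also apply to algorithms that output rational weights, which is the task posed in [5]. Given the weights, one sorts the net inputs and counts the changes, at polynomial additional cost.

The first line is tight up to the constant in the exponent, by the usual count of regions in weight space (compare [16]). The fewer than $N^2$ hyperplanes $W\cdot(u-u')=0$ divide $\mathbb R^n$ into $N^{O(n)}$ open cells, and the order of the inputs is constant on each cell. One can find a point in every cell by inserting the hyperplanes one at a time and using linear programming. By Lemma 1, the best of these points is an optimal weight vector. This takes time $N^{O(n)}=N^{O(\log N)}$. In particular, the problem is not NP-hard unless all of NP can be decided in quasi-polynomial time.

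We have no matching algorithm for large ratios. For a fixed $0<\sigma<1$, Theorem 4 does not exclude ratio $N^\sigma$ in polynomial time. It shows that, under ETH, the degree of the polynomial must grow at least in proportion to $1/\sigma$.

## 4. Conclusion

A multi-sigmoidal unit for a given table is easy to construct, but under ETH no polynomial-time method always comes within a factor $N^{o(1)}$ of the fewest components. For a constant factor, exhaustive search is then optimal up to the constant in the exponent. Whether every fixed power $N^\sigma$ can be achieved in polynomial time remains open.
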